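\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pold}{P_{N\lambda}^{\mathrm{clos}}}
\newcommand{\Pnew}{\widehat P_{N\lambda}^{\mathrm{clos}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{A short proof of a corrected covector mapping theorem\\
for Bernstein approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near the ends of the unit interval, the Bernstein basis polynomials vary on the
scale of the spacing between equidistant nodes. This makes them poor test
functions for a convergence proof.

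This paper uses monomials instead, and obtains short proofs of feasibility,
consistency and the Covector Mapping Theorem for the direct optimal control
method of Cichella, Kaminer, Walton, Hovakimyan and Pascoal (2018). Their
consistency and covector mapping theorems are false as printed, so we make two
corrections. We state a hypothesis that the original proof uses tacitly, and we
measure the gradient of the discrete Lagrangian in the basis $t^k/(k+1)$. The
nonlinear program, its Lagrangian, the regularity assumptions and the rates are
retained. Three examples show that the corrections cannot be omitted.
\end{abstract}

\section{Introduction}

A direct method replaces an optimal control problem by a sequence of nonlinear
programs (NLPs). Following Polak \cite{polak}, one asks whether the NLPs are
feasible and whether limits of their solutions are optimal. One also asks
whether their multipliers, suitably scaled, approximate the costate. Results of
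this last kind, called covector mapping theorems, are known for Runge--Kutta
\cite{hager} and pseudospectral \cite{gong} methods.

Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{source} studied these
questions for Bernstein polynomials of order $N$ constrained at $N+1$
equidistant nodes. (A journal version is \cite{machines}; our comparisons refer
to \cite{source}.) Their proof compares each partial derivative of the discrete
Lagrangian with an integral against a Bernstein basis polynomial. This calls for
four quadrature estimates whose integrands sharpen as $N$ grows. The closest
later works change the discretization. Mudrik, Kragelund and Kaminer
\cite[Remark 5]{mudrik} let the number of nodes grow relative to the order. The
recent paper \cite{recent} moves the constraints to the control points, computes
the interior and boundary rows of the adjoint differentiation matrix, and
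dispenses with closure conditions.

The present article keeps the NLP of \cite{source}. The results of
\cite{source} cannot all be proved verbatim, since its Theorems 2, 4 and 5 have
counterexamples. Our Theorems 1--5 correspond to the theorems with the same
numbers there, with two corrections.
\begin{enumerate}
\item In the consistency results, the derivatives of the states must converge at
the nodes. The proof in \cite{source} uses this without assuming it; hypotheses
of this kind are explicit in \cite{gong,mudrik}. The condition is necessary for
the conclusion, so no true case is lost. We also show that it is automatic when
the Bernstein coefficients of the states stay bounded.
\item The stationarity tolerance is imposed on the gradient of the Lagrangian in
the basis $p_k(t)=t^k/(k+1)$. Exact stationarity is the same in every basis. In
the Bernstein basis, however, no vanishing tolerance allows a costate with
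$\lambda(1)\ne0$ to be recovered as a uniform limit.
\end{enumerate}

The second correction is also what shortens the proof. Both $p_k$ and $\dot p_k$
are monotone with values in $[0,1]$, so one telescoping sum gives feasibility for
all $k$ at once. Since $p_k$ does not depend on $N$, consistency is the
convergence of a Riemann sum. We need no differentiation matrix, no distinction
between interior and boundary indices, and no derivative of the discrete
costate. The tools are classical and are proved below: the probabilistic
estimate of Bernstein and Popoviciu (see \cite{lorentz}), the error bound for
Riemann sums of monotone functions, and the lemma of du Bois-Reymond. Links
between covector mappings and Galerkin approximation appear earlier in
\cite{grids}.

Section~\ref{sec:background} contains two elementary estimates.
Sections~\ref{sec:P} and~\ref{sec:PN} state the control problem and its
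approximation, and Section~\ref{sec:primal} proves the primal results.
Section~\ref{sec:costate} sets out the optimality conditions, and
Section~\ref{sec:dual} proves the Covector Mapping Theorem. The counterexamples
are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\section{Notation and mathematical background}\label{sec:background}

Functions of time are defined on $[0,1]$ and may be vector valued. Vector
inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write
$\|g\|_\infty$ for the supremum norm of $g$ and $W_g$ for its modulus of
continuity. The norm of a tuple is the largest norm of its entries. For $N\ge1$
put
\[
t_j=\frac jN,\qquad w=\frac1{N+1},\qquad
Q_N[g]=w\sum_{j=0}^Ng(t_j),\qquad \|g\|_N=\max_{0\le j\le N}\|g(t_j)\|.
\]
The Bernstein basis and the Bernstein approximation of $g$ are
\[
b_{k,N}(t)=\binom Nk t^k(1-t)^{N-k},\qquad B_Ng=\sum_{k=0}^Ng(t_k)\,b_{k,N}.
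\]
Note that $B_Ng$ agrees with $g$ at $0$ and $1$, and that
$\|B_Ng\|_\infty\le\|g\|_\infty$.

\begin{lem}[Bernstein approximation]\label{lem:bern}
For $g\in\cC^0$ and for $g\in\cC^1$, respectively,
\[
\|B_Ng-g\|_\infty\le2W_g(N^{-1/2}),\qquad
\|(B_Ng)'-\dot g\|_\infty\le2W_{\dot g}(N^{-1/2}).
\]
The first error is $O(1/N)$ if $g\in\cC^2$, and the second is $O(1/N)$ if
$\dot g\in\cC^2$.
\end{lem}

\begin{proof}
Let $S_n$ be binomial with parameters $(n,t)$, and let $U$ be independent of it
and uniform on $[0,1]$. Then
\[
B_Ng(t)=\mathbb E\,g\Big(\frac{S_N}N\Big),\qquad
(B_Ng)'(t)=N\sum_{k=0}^{N-1}\big(g(t_{k+1})-g(t_k)\big)b_{k,N-1}(t)
=\mathbb E\,\dot g\Big(\frac{S_{N-1}+U}N\Big).
\]
Each has the form $\mathbb E\,v(T)$ with $|\mathbb E(T-t)|\le1/N$ and
$\mathbb E(T-t)^2\le1/N$. Take expectations in
$\|v(T)-v(t)\|\le(1+\sqrt N\,|T-t|)\,W_v(N^{-1/2})$ or, if $v\in\cC^2$, in
Taylor's formula at $t$.
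\end{proof}

\begin{lem}[Riemann sums]\label{lem:sum}
If $g\in\cC^0$ and $p:[0,1]\to[0,1]$ is nondecreasing, then
\[
\Big\|Q_N[pg]-\int_0^1pg\,dt\Big\|\le W_g(w)+w\|g\|_\infty .
\]
\end{lem}

\begin{proof}
The node $t_j$ lies in $[jw,(j+1)w]$. For $t$ in this interval,
\[
\|p(t_j)g(t_j)-p(t)g(t)\|\le W_g(w)+\big(p((j+1)w)-p(jw)\big)\|g\|_\infty .
\]
Integrate over the interval and sum over $j$. The increments of $p$ add up to at
most $1$.
\end{proof}

The case $p=1$ and uniform continuity show that, for continuous scalar $g$,
\begin{equation}\label{eq:limit}
\|g_N-g\|_N\to0\quad\Longrightarrow\quad
Q_N[g_N]\to\int_0^1g\,dt\quad\text{and}\quad
\max_jg_N(t_j)\to\max_{[0,1]}g .
\end{equation}

\section{Problem formulation}\label{sec:P}

\begin{prob}[Problem $P$]
Among $x:[0,1]\to\IR^{n_x}$ and $u:[0,1]\to\IR^{n_u}$, minimize
$I(x,u)=E(x(0),x(1))+\int_0^1F(x,u)\,dt$ subject to
\begin{equation}\label{eq:P}
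\dot x=f(x,u),\qquad h(x,u)\le0\quad\text{on }[0,1],\qquad e(x(0),x(1))=0 .
\end{equation}
\end{prob}

\begin{asm}\label{asm:lip}
The data $E,F,f,e,h$ are Lipschitz on bounded sets.
\end{asm}

\begin{asm}\label{asm:opt}
Problem $P$ has a minimizer $(x^*,u^*)\in\cC^1\times\cC^0$.
\end{asm}

Assumption~\ref{asm:opt} is needed only for Theorem~\ref{thm:cons}.

\section{Bernstein approximation of Problem $P$}\label{sec:PN}

Let $x_N=\sum_k\bar x_{k,N}b_{k,N}$ and $u_N=\sum_k\bar u_{k,N}b_{k,N}$. We
identify these polynomials with their coefficients. Given relaxation bounds
$\delta_P^N>0$ that tend to $0$, the NLP of \cite{source} is the following.

\begin{prob}[Problem $P_N$]
Minimize $I_N(x_N,u_N)=E(x_N(0),x_N(1))+Q_N[F(x_N,u_N)]$ subject to
\begin{equation}\label{eq:PN}
\|\dot x_N-f(x_N,u_N)\|_N\le\delta_P^N,\qquad
h(x_N,u_N)\le\delta_P^N\mathbf 1\ \text{ at the nodes},\qquad
e(x_N(0),x_N(1))=0 .
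\end{equation}
\end{prob}

\section{Feasibility and consistency of Problem $P_N$}\label{sec:primal}

The arguments of this section follow the pattern of \cite{gong,source}.

\begin{thm}[Feasibility]\label{thm:feas}
Let $(x,u)\in\cC^1\times\cC^0$ satisfy \eqref{eq:P}. Put $x_N=B_Nx$, $u_N=B_Nu$
and
\[
\rho_N=\|x_N-x\|_\infty+\|\dot x_N-\dot x\|_\infty+\|u_N-u\|_\infty .
\]
There is a constant $C_P$ such that, for every $N\ge1$, the pair $(x_N,u_N)$
satisfies \eqref{eq:PN} whenever $\delta_P^N\ge C_P\rho_N$.
\end{thm}

\begin{proof}
Passing from $(x,u)$ to $(x_N,u_N)$ preserves the end values. It changes
$\dot x-f(x,u)$ and $h(x,u)$ by at most $(1+L)\rho_N$, where $L$ is a Lipschitz
constant of $f$ and $h$ on a ball containing all their arguments.
\end{proof}

By Lemma~\ref{lem:bern}, $\rho_N\le6\max\{W_x,W_{\dot x},W_u\}(N^{-1/2})$, and
$\rho_N=O(1/N)$ if $\dot x,u\in\cC^2$. These are the bounds of
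\cite[Theorem 1 and Corollary 1]{source}.

In the consistency results $N$ may run through any infinite set of indices, so
uniform accumulation points are covered. The first correction is the following
condition on a sequence $x_N$ with limit $x$:
\begin{equation}\label{eq:D}
x\in\cC^1\qquad\text{and}\qquad\|\dot x_N-\dot x\|_N\to0 .\tag{D}
\end{equation}

\begin{thm}[Consistency]\label{thm:cons}
Let $(x_N,u_N)$ satisfy \eqref{eq:PN} and converge uniformly to $(x,u)$.
\begin{enumerate}
\item[(a)] The limit satisfies \eqref{eq:P} if and only if \eqref{eq:D} holds.
\item[(b)] Suppose that \eqref{eq:D} holds, that each $(x_N,u_N)$ is optimal for
$P_N$, and that $\delta_P^N$ is as in Theorem~\ref{thm:feas} for $(x^*,u^*)$.
Then $(x,u)$ is optimal for $P$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The constraint on $e$ passes to the limit by continuity, and that on $h$ by
\eqref{eq:limit}. The remaining constraint gives $\|\dot x_N-f(x,u)\|_N\to0$.
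Thus $\dot x=f(x,u)$ implies \eqref{eq:D}. Conversely, \eqref{eq:D} gives
$\|\dot x-f(x,u)\|_N\to0$, so the continuous function $\dot x-f(x,u)$ vanishes.

(b) The pair $(B_Nx^*,B_Nu^*)$ is feasible for $P_N$. By \eqref{eq:limit} and
Lemma~\ref{lem:bern},
\[
I(x,u)=\lim I_N(x_N,u_N)\le\lim I_N(B_Nx^*,B_Nu^*)=I(x^*,u^*).\qedhere
\]
\end{proof}

Condition \eqref{eq:D} can fail, even for optimal solutions with a smooth limit
(Section~\ref{ex:alias}). The next result shows that this requires unbounded
decision variables. None of the five theorems depends on it, and its proof is in
Appendix~\ref{app}.

\begin{prop}\label{prop:bounded}
Let $(x_N,u_N)$ satisfy \eqref{eq:PN} and converge uniformly. If
$\sup_{k,N}\|\bar x_{k,N}\|<\infty$, then \eqref{eq:D} holds.
\end{prop}

\section{Costate estimation for Problem $P$}\label{sec:costate}

\subsection{First order optimality conditions of Problem $P$}

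From now on we make the following assumption.

\begin{asm}
The data $E,F,f,e,h$ are differentiable, and their derivatives are Lipschitz on
bounded sets.
\end{asm}

Let $z=(x,u,\lambda,\mu,\nu)$ consist of four continuous functions and a vector
$\nu$. Put
\[
\cL=F(x,u)+\lambda^\top f(x,u)+\mu^\top h(x,u),\qquad
G=E(x(0),x(1))+\nu^\top e(x(0),x(1)).
\]
We write $\cL_x,\cL_u$ for the gradients of $\cL$ in $x,u$, and $G_0,G_1$ for
those of $G$ in $x(0),x(1)$. All are columns, evaluated along the tuple under
consideration.

\begin{prob}[Problem $P_\lambda$]
Find $z$, with $x,\lambda\in\cC^1$, that satisfies \eqref{eq:P} and
\begin{gather}
\mu^\top h(x,u)=0,\qquad\mu\ge0,\label{eq:comp}\\
\dot\lambda=-\cL_x,\qquad\lambda(0)=-G_0,\qquad\lambda(1)=G_1,\qquad\cL_u=0 .
\label{eq:adj}
\end{gather}
\end{prob}

For a scalar polynomial $\phi$, define the first variation to be the pair
\begin{equation}\label{eq:R}
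R(z,\phi)=\Big(\phi(0)G_0+\phi(1)G_1+\int_0^1(\phi\,\cL_x-\dot\phi\,\lambda)\,dt,
\ \ \int_0^1\phi\,\cL_u\,dt\Big).
\end{equation}

\begin{lem}[du Bois-Reymond]\label{lem:weak}
We have $R(z,\phi)=0$ for every polynomial $\phi$ if and only if
$\lambda\in\cC^1$ and \eqref{eq:adj} holds.
\end{lem}

\begin{proof}
Let $\Lambda(t)=G_1+\int_t^1\cL_x\,ds$. Integration by parts turns the first
entry of \eqref{eq:R} into
\[
\phi(0)\big(G_0+\Lambda(0)\big)+\int_0^1\dot\phi\,(\Lambda-\lambda)\,dt .
\]
The number $\phi(0)$ and the polynomial $\dot\phi$ can be chosen independently.
By Lemma~\ref{lem:bern}, a continuous function orthogonal to all polynomials is
zero. Hence $R(z,\cdot)=0$ exactly when $\Lambda(0)=-G_0$, $\lambda=\Lambda$ and
$\cL_u=0$. This is \eqref{eq:adj}.
\end{proof}

\subsection{KKT conditions of Problem $P_N$}

The multipliers in \cite{source} are polynomials $\lambda_N,\mu_N$ of degree at
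most $N$ and a vector $\nu_N$. We record all the unknowns in the scaled tuple
\begin{equation}\label{eq:scale}
z_N=(x_N,\ u_N,\ \lambda_N/w,\ \mu_N/w,\ \nu_N).
\end{equation}
With $G$ and $\cL$ evaluated along $z_N$, the Lagrangian of \cite{source} is
\[
\cL_N=G+Q_N\big[\cL-(\lambda_N/w)^\top\dot x_N\big].
\]
Define $R_N(z,\phi)$ by \eqref{eq:R} with both integrals replaced by $Q_N$.
Expand $x_N$ and $u_N$ in any basis $\phi_0,\dots,\phi_N$ of the polynomials of
degree at most $N$. By the chain rule, $R_N(z_N,\phi_k)$ is the gradient of
$\cL_N$ with respect to their $k$th coefficients.

Let $\delta_D^N>0$ tend to $0$, and recall that $p_k(t)=t^k/(k+1)$. The relaxed
Karush--Kuhn--Tucker (KKT) system is as follows.

\begin{prob}[Problem $\Pnew$]
Find $z_N$ that satisfies \eqref{eq:PN} and the complementarity, closure and
stationarity conditions
\begin{gather}
|\mu_N^\top h(x_N,u_N)|\le N^{-1}\delta_D^N,\qquad
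\mu_N\ge-N^{-1}\delta_D^N\mathbf 1\qquad\text{at the nodes},\label{eq:compN}\\
\|\lambda_N(0)/w+G_0\|\le\delta_D^N,\qquad
\|\lambda_N(1)/w-G_1\|\le\delta_D^N,\label{eq:clos}\\
\|R_N(z_N,p_k)\|\le\delta_D^N,\qquad k=0,\dots,N.\label{eq:stat}
\end{gather}
\end{prob}

Problem $\Pold$ of \cite{source} differs only in having, in place of
\eqref{eq:stat},
\begin{equation}\label{eq:old}
\|R_N(z_N,b_{k,N})\|\le\delta_D^N,\qquad k=0,\dots,N.
\end{equation}
This is the second correction. The decision variables need not be changed, since
the residuals in \eqref{eq:stat} are obtained from those in \eqref{eq:old}
through
\begin{equation}\label{eq:change}
p_k=\frac1{k+1}\sum_{j=k}^N\frac{\binom jk}{\binom Nk}\,b_{j,N}.
\end{equation}

\section{Feasibility and consistency of Problem $\Pnew$}\label{sec:dual}

\begin{thm}[Feasibility]\label{thm:dfeas}
Let $z$ solve $P_\lambda$. Put $z_N=(B_Nx,B_Nu,B_N\lambda,B_N\mu,\nu)$ and
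\[
\sigma_N=\|z_N-z\|_\infty+W_{\dot\lambda}(w)+w .
\]
There is a constant $C_D$ such that, for every $N\ge1$, the tuple $z_N$ solves
$\Pnew$ whenever $\delta_P^N\ge C_P\rho_N$ and $\delta_D^N\ge C_D\sigma_N$.
\end{thm}

\begin{proof}
All arguments stay in a fixed bounded set, and $C$ denotes constants independent
of $k$ and $N$. Theorem~\ref{thm:feas} gives \eqref{eq:PN}. The residuals in
\eqref{eq:clos} vanish because $B_N$ preserves end values. Replacing $z$ by $z_N$
changes $\mu^\top h$ and $\mu$ by at most $C\|z_N-z\|_\infty$, so
\eqref{eq:comp} and $w\le1/N$ give \eqref{eq:compN}.

For \eqref{eq:stat}, note that $p_k$ and $\dot p_k$ are nondecreasing with values
in $[0,1]$. In particular,
\[
\|R_N(z_N,p_k)-R_N(z,p_k)\|\le C\|z_N-z\|_\infty .
\]
Along $z$ we have $\cL_x=-\dot\lambda$ and $\cL_u=0$, and $R(z,p_k)=0$ by
Lemma~\ref{lem:weak}. Subtracting $R(z,p_k)$ and applying Lemma~\ref{lem:sum} to
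each product, we get
\begin{align*}
\|R_N(z,p_k)\|
&=\Big\|Q_N[p_k\dot\lambda+\dot p_k\lambda]
-\int_0^1(p_k\dot\lambda+\dot p_k\lambda)\,dt\Big\|\\
&\le W_{\dot\lambda}(w)+W_\lambda(w)
+w\big(\|\dot\lambda\|_\infty+\|\lambda\|_\infty\big)
\le W_{\dot\lambda}(w)+Cw .\qedhere
\end{align*}
\end{proof}

\begin{rem}[Rates]
The bound $\delta_D^N$ in \cite[Theorem 3]{source} is, up to a constant, the
largest modulus of continuity $\omega_N$ of $x,\dot x,u,\lambda,\dot\lambda,\mu$
at $N^{-1/2}$. It is positive, as required there, exactly when one of these
functions $g$ is nonconstant. In that case
$\omega_N\ge W_g(1)/(1+\sqrt N)\ge wW_g(1)$, so Lemma~\ref{lem:bern} gives
$\sigma_N=O(\omega_N)$. If $\dot x,u,\dot\lambda,\mu\in\cC^2$, it gives
$\sigma_N=O(1/N)$, the rate of \cite[Corollary 2]{source}.
\end{rem}

\begin{thm}[Consistency]\label{thm:dcons}
Let $z_N$ solve $\Pnew$ and converge uniformly to $z$. Then $z$ solves
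$P_\lambda$ if and only if \eqref{eq:D} holds.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:cons}(a), \eqref{eq:D} is equivalent to \eqref{eq:P}. Divide
\eqref{eq:compN} by $w$. Since $N^{-1}\le2w$, \eqref{eq:limit} gives
\eqref{eq:comp}. For each fixed $k$, \eqref{eq:limit} and \eqref{eq:stat} give
\[
R(z,p_k)=\lim_{N\to\infty}R_N(z_N,p_k)=0 .
\]
The $p_k$ span the polynomials, so Lemma~\ref{lem:weak} yields $\lambda\in\cC^1$
and \eqref{eq:adj}.
\end{proof}

\begin{rem}
The proof does not use the closure conditions, and it derives the
differentiability of $\lambda$, which \cite{source} assumes. It also covers the
uncorrected Problem $\Pold$ for every tolerance for which consistency is true.
Indeed, the coefficients in \eqref{eq:change} lie in $[0,1]$, so \eqref{eq:old}
implies \eqref{eq:stat} with bound $(N+1)\delta_D^N$. Passing to a subsequence,
we obtain Theorem~\ref{thm:dcons} for $\Pold$ whenever $\liminf N\delta_D^N=0$.
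For all other tolerances, Section~\ref{ex:false} gives a counterexample.
\end{rem}

In \cite{source} the covector mapping is asserted to be a bijection as
$N\to\infty$. A relaxed system generally has many solutions, so we make this
precise as follows. An \emph{asymptotic solution} is a uniformly convergent
sequence $(z_N)_{N\ge N_1}$ that satisfies \eqref{eq:D} and solves $\Pnew$ for
some bounds $\delta_P^N,\delta_D^N\to0$. Two such sequences are identified if
their difference tends uniformly to zero.

\begin{thm}[Covector Mapping Theorem]\label{thm:cmt}
The map
\[
(z_N)\longmapsto\lim_{N\to\infty}
\Big(x_N,\ u_N,\ \frac{\lambda_N}w,\ \frac{\mu_N}w,\ \nu_N\Big)
\]
is a bijection from the asymptotic solutions onto the solutions of $P_\lambda$.
Its inverse is given by
\[
x_N=B_Nx,\quad u_N=B_Nu,\quad\lambda_N=wB_N\lambda,\quad\mu_N=wB_N\mu,\quad
\nu_N=\nu,
\]
with any vanishing bounds allowed by Theorem~\ref{thm:dfeas}.
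\end{thm}

\begin{proof}
The limit solves $P_\lambda$ by Theorem~\ref{thm:dcons}, and sequences with the
same limit have been identified. Given a solution $z$, the displayed sequence
solves $\Pnew$ by Theorem~\ref{thm:dfeas}. Lemma~\ref{lem:bern} gives
$\rho_N,\sigma_N\to0$. Thus the bounds can be chosen to vanish, the sequence
converges to $z$, and \eqref{eq:D} holds.
\end{proof}

By Proposition~\ref{prop:bounded}, the theorem remains true if \eqref{eq:D} is
replaced in the definition by boundedness of the Bernstein coefficients of $x_N$.

\section{Examples}\label{sec:examples}

This section justifies the corrections and is not used in the proofs above. For
$c\in\IR$, consider the scalar problem
\begin{equation}\label{eq:ex}
\text{minimize}\quad c\,x(1)+\int_0^1\sqrt{1+u^2}\,dt
\quad\text{subject to}\quad\dot x=1,\quad u-2\le0,\quad x(0)=0 .
\end{equation}
It satisfies all the assumptions of \cite{source}. Its minimizer is
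$(x,u)=(t,0)$, and the only solution of $P_\lambda$ is $(t,0,c,0,-c)$. The bounds
prescribed in \cite{source} are constant multiples of $N^{-1/2}$ in the theorems,
and of $N^{-1}$ in the corollaries.

\subsection{Example 1: optimal solutions with an infeasible limit}
\label{ex:alias}

Take $c=0$ and $\delta_P^N\ge\gamma/N$ for some $\gamma>0$. We exploit the
familiar fact that equidistant nodes control a polynomial poorly near the end
points; see \cite{rakhmanov}, and \cite{huang} for a discussion of local
aliasing.

Let $\chi\not\equiv0$ be smooth and supported in $(0,1/200)$. The function
$v_N(t)=\chi(t)(1-\cos2\pi Nt)$ vanishes at all nodes. Under the substitution
$t=(1-\cos\theta)/2$ it becomes a smooth, even, periodic function of $\theta$.
Its Fourier coefficient of index $k\ge N$ is a combination, with bounded weights,
of the three integrals
\[
\int_{-\pi}^{\pi}\chi(t(\theta))\exp\big(-ik(\theta+s\cos\theta)\big)\,d\theta,
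\qquad s\in\{0,\pm\pi N/k\}\subset[-\pi,\pi].
\]
On the support of the integrand, $|\sin\theta|=2\sqrt{t(1-t)}<1/(2\pi)$. The
derivative of $\theta+s\cos\theta$ is therefore at least $1/2$ there. Three
integrations by parts bound each integral by $Ck^{-3}$, uniformly in $s$.
Truncating the cosine series to $k<N$ gives a polynomial $q_N(t)$ of degree less
than $N$ with $\|q_N-v_N\|_\infty=O(N^{-2})$.

Put $x_N(t)=t+\int_0^tq_N\,ds$ and $u_N=0$. Then $\|\dot x_N-1\|_N=O(N^{-2})$, so
this pair is feasible for $P_N$ when $N$ is large. Its cost is $1$, which is the
least possible. Since $\int_0^t\chi(s)\cos(2\pi Ns)\,ds=O(1/N)$ uniformly in $t$,
the states converge uniformly to $t+\int_0^t\chi\,ds$. This smooth function
violates $\dot x=1$. Hence \cite[Theorem 2]{source} is false without
\eqref{eq:D}.

\subsection{Example 2: Problem $\Pold$ admits false limits}\label{ex:false}

Take $c=0$ and $\delta_D^N\ge\gamma/N$. Let $z_N=(t,\varepsilon,0,0,0)$ with
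$\varepsilon=\min\{1,\gamma/3\}$. Conditions \eqref{eq:PN}, \eqref{eq:compN},
\eqref{eq:clos} and \eqref{eq:D} hold. The polynomial $b_{k,N}$ has integral $w$.
Being unimodal with values in $[0,1]$, it is a difference of two nondecreasing
functions with values in $[0,1]$, so $Q_N[b_{k,N}]\le3w$ by Lemma~\ref{lem:sum}.
Therefore
\[
\|R_N(z_N,b_{k,N})\|=\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\,Q_N[b_{k,N}]
\le3\varepsilon w\le\delta_D^N .
\]
Thus $z_N$ solves $\Pold$, but its limit has $u=\varepsilon\ne0$ and does not
solve $P_\lambda$. This contradicts \cite[Theorems 4 and 5]{source}. The
underlying need to scale the tolerance by $w$ was pointed out, for the
control-point discretization, in \cite[Remark 6]{recent}.

\subsection{Example 3: Problem $\Pold$ misses true solutions}\label{ex:miss}

For the present discretization, changing the tolerance does not repair the
theorem. Consider any Problem $P$ and any $\delta_D^N\to0$, and let solutions
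$z_N$ of $\Pold$ converge uniformly to $z$. Write $\tilde\lambda_N=\lambda_N/w$
and test with $b_{N,N}=t^N$. Lemma~\ref{lem:sum} gives $Q_N[t^N]\le2w$, so
$Q_N[t^N\cL_x]\to0$. On the other hand,
\[
Q_N[Nt^{N-1}\tilde\lambda_N]
=\frac N{N+1}\sum_{j=0}^N\Big(1-\frac jN\Big)^{N-1}
\tilde\lambda_N\Big(1-\frac jN\Big)\longrightarrow\kappa\,\lambda(1),
\qquad\kappa=\sum_{j\ge0}\exp(-j)>1 .
\]
Here we used dominated convergence, with $(1-j/N)^{N-1}\le\exp(-j/2)$ for
$N\ge2$. Condition \eqref{eq:old} now gives $G_1=\kappa\lambda(1)$, whereas
\eqref{eq:clos} gives $G_1=\lambda(1)$. Hence $\lambda(1)=0$. In particular, the
solution of $P_\lambda$ for \eqref{eq:ex} with $c=1$ is never such a limit.

The sequence constructed in the proof of \cite[Theorem 3]{source} converges to
that solution, so it violates \eqref{eq:old} for large $N$. We make no claim
about the solvability of $\Pold$ by sequences that do not converge, since these
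play no part in the covector mapping.

\section{Conclusions}\label{sec:conclusions}

The gradient of the discrete Lagrangian is a Riemann sum for the first variation
of the continuous one. When it is tested against $t^k/(k+1)$, both directions of
the Covector Mapping Theorem follow from one quadrature estimate, with the
regularity and the rates of \cite{source}. The resulting statement differs from
the printed one by condition \eqref{eq:D} and by the basis in \eqref{eq:stat}.
The examples show that the printed statement fails on both counts.

\appendix
\section{Proof of Proposition~\ref{prop:bounded}}\label{app}

Let $(x,u)$ be the limit and put $g=f(x,u)$, so that $\|\dot x_N-g\|_N\to0$. We
work with one component, whose Bernstein coefficients are bounded by $M$. Fix
$0<a<1/4$. For $\zeta=s+iy$ with $a/2\le s\le1-a/2$ and $|y|\le N^{-1/2}$,
\[
|x_N(\zeta)|\le M\big(|\zeta|+|1-\zeta|\big)^N
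\le M\Big(1+\frac{y^2}{2s}+\frac{y^2}{2(1-s)}\Big)^N\le M\exp(2/a).
\]
Cauchy's estimate on discs of radius $N^{-1/2}$ gives $x_N'''=O(N^{3/2})$ on
$[a,1-a]$. On $[2a,1-2a]$, therefore, $\dot x_N$ differs from its piecewise
linear interpolant at the nodes by $O(N^{-2}N^{3/2})=o(1)$. These interpolants
converge uniformly to $g$, so $\dot x=g$ on $[2a,1-2a]$. Since $a$ is arbitrary
and $x,g$ are continuous, $\dot x=g$ on $[0,1]$. This proves \eqref{eq:D}.\qed

\end{document}
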